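# Evidence and Negative Transfer in Bayesian Source Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian transfer learning the contrast prior has two jobs. It lets the target data tell good sources from bad, and it protects the target estimate when a bad source gets in. For ridge priors the two are known to conflict. We ask how much evidence the target can supply under any prior, if its risk may exceed that of least squares by at most $\varepsilon$. For every target design of rank $r\ge3$ we bound the expected log Bayes factor by an explicit function of the contrast. With known anchors, one mixture of $g$-priors attains the bound at all contrasts simultaneously, to within $\log\{(2r+\varepsilon)^2/(r-2)\}+4$ nats. The bound holds in finite samples and rests on a converse to Stein's superharmonic condition. It implies that a target protected from negative transfer is worth fewer than two sources: a misleading cluster with a majority of two drives every informative source out of the posterior. In fixed dimension $p\ge3$, with at least four sources, a contrast prior can make selection consistent if and only if the permitted negative transfer is of larger order than $(\log n)^2/n$. Finally, under the usual ridge anchor and uniform configuration prior, model averaging produces some negative transfer for every proper symmetric contrast prior.

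**Keywords:** Bayes factors; Bayesian model averaging; minimaxity; multiple shrinkage; negative transfer; source selection; superharmonic functions.

## 1 Introduction

Consider a target regression $\mathcal D_0=(X^{(0)},y^{(0)})$ with $n_0$ observations and coefficient $\boldsymbol\beta\in\mathbb R^p$, together with source regressions $\mathcal D_1,\dots,\mathcal D_K$ with coefficients $\mathbf w^{(k)}$. The procedure of Jamshidian and Telesca (2025) picks a pool of sources through indicators $\boldsymbol\gamma\in\{0,1\}^K$, gives the pool a common anchor $\mathbf w$, writes $\boldsymbol\beta=\mathbf w+\boldsymbol\delta$, and averages over $\boldsymbol\gamma$. Target and sources communicate through the prior on the contrast $\boldsymbol\delta$.

Polson and Zantedeschi (2026) noticed a tension in this prior. Under a ridge prior of variance $g_\delta$ and an orthogonal design, a fraction $(1+n_0g_\delta)^{-1}$ of any error in the anchor passes into the target estimate. A diffuse prior removes that bias, but it also leaves the target unable to distinguish one pool from another.

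One might blame the Gaussian tails and hope that another prior escapes. We therefore ask: *over all priors, how much evidence about the sources can the target supply for a given amount of negative transfer?*

When none is allowed, the answer is elementary to state. Let $X^{(0)}$ have rank $r\ge5$, let the noise variance be one, and put $t=\|X^{(0)}\boldsymbol\delta\|^2$. Over symmetric priors, the largest expected log Bayes factor against a known anchor displaced by $\boldsymbol\delta$ is

$$
\Phi_0(t)=\begin{cases}t/2,&t\le r-1,\\[2pt] \dfrac{r-1}{2}+(r-2)\log\dfrac{t+r-3}{2r-4},&t>r-1,\end{cases}\tag{1}
$$

up to an error of $\log r+O(1)$, uniformly in $t$. The point mass at zero yields $t/2$. Protection is therefore almost free while $t$ is below the rank, and beyond the rank it turns linear evidence into logarithmic evidence.

### 1.1 Contributions

(i) *Bias is the gradient of evidence.* This extends the ridge absorption factor to every prior. It also gives a necessary condition for minimaxity with the same form as Stein's sufficient condition (Proposition 2).

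(ii) *The trade-off has an explicit frontier.* Proposition 3 bounds the evidence under every proper prior, with no assumption of symmetry, sparsity or mixture form. Proposition 4 attains the bound up to a logarithmic additive term. These two statements are the main result.

(iii) *A protected target is worth fewer than two sources.* Proposition 5 bounds from below the negative transfer needed to overrule a given majority. Proposition 6 finds the exact order needed for consistent selection.

(iv) *Averaging is itself a cause of negative transfer.* Many proper symmetric priors are harmless with a single known anchor. None stays harmless under the model average (Proposition 7).

### 1.2 Related work and outline

Stein (1981) showed that a Bayes estimator of a normal mean is minimax if the square root of its marginal density is superharmonic. Strawderman (1971) and Fourdrinier et al. (1998, 2025) construct spherical priors with minimax Bayes rules, and Strawderman (1972) rules out proper spherical ones below dimension five. The constructions verify sufficient conditions. Our question needs a necessary condition, derived from the actual risk and valid in each direction.

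Several ingredients are borrowed. Treating the information inequality as a differential inequality goes back to Hodges and Lehmann (1951) and Stein (1956). Shrinkage by a ratio of Bessel functions comes from the restricted risk Bayes problem (Berger, 1982; Chen, 1988), where the objective is Bayes risk and the constraint is placed on the unbiased risk estimate. Marginals that are powers of a Gaussian mixture appear in Maruyama (2004), and Fourdrinier et al. (2025) build marginals as squares. The risk bound in Proposition 6 adapts the mixture argument of George (1986).

Bhagwat et al. (2026) recently obtained proper Bayes minimax estimators that shrink toward several centres, using a prior widened according to the distances between them. Proposition 7 shows that, for symmetric priors, some dependence on the centres is unavoidable. Yang (2005) showed that consistent selection among nested regressions forces an unbounded normalized risk. The price found here is of a different size, and tends to zero. Chakraborty and Maity (2026) and Meng and Li (2026) give limits on adaptive estimation and honest inference in transfer learning. We know of no earlier sharp bound on Bayes factors under a risk constraint.

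Section 2 defines risk and evidence, Section 3 connects them, and Section 4 gives the frontier. Sections 5 and 6 treat selection and averaging. Section 7 discusses scope. The appendix contains the proofs.

## 2 Setup

### 2.1 The hierarchy

Designs are fixed, errors are independent standard normal, and $S_k=X^{(k)\top}X^{(k)}$. We use the source-specific nuisance specification recommended by Polson and Zantedeschi. With $\mathcal A_\gamma=\{k:\gamma_k=1\}$,

$$
\mathbf w^{(k)}=\mathbf w\ \ (k\in\mathcal A_\gamma),\qquad \mathbf w^{(k)}=\mathbf v_k\ \ (k\notin\mathcal A_\gamma),\qquad \boldsymbol\beta=\mathbf w+\boldsymbol\delta,\quad\boldsymbol\delta\sim G.\tag{2}
$$

Here $\boldsymbol\gamma,\mathbf w,\boldsymbol\delta,\mathbf v_1,\dots,\mathbf v_K$ have independent proper priors. We call $G$ *symmetric* if $\boldsymbol\delta$ and $-\boldsymbol\delta$ have the same law, as they do under every centred global-local prior. Propositions 2 and 3 do not use (2), and hold for any proper joint prior on target and source parameters.

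### 2.2 Risk and evidence

Let $r=\operatorname{rank}X^{(0)}\ge1$, and choose an $r\times p$ matrix $T$ with $T^\top T=S_0$. The target data reduce by sufficiency to

$$y=\theta+Z,\qquad\theta=T\boldsymbol\beta,\qquad Z\sim\mathcal N(0,I_r).$$

Write $\mathcal S$ for the source data and $m(y\mid\mathcal S)$ for the predictive density. The posterior mean is $\hat\theta=y+\nabla\log m(y\mid\mathcal S)$ (Brown, 1971). Fix the true source coefficients and define, averaging over $Z$ and $\mathcal S$,

$$
R(\theta)=\mathbb E_\theta\|\hat\theta-\theta\|^2,\qquad U(\theta)=\mathbb E\log\frac{m(Z\mid\mathcal S)}{m(\theta+Z\mid\mathcal S)}.\tag{3}
$$

Thus $R$ is the in-sample prediction risk. Least squares on the target alone has the minimax risk $r$.

**Definition 1** (Negative transfer). Negative transfer is *at most $\varepsilon$* if $R(\theta)\le r+\varepsilon$ for all $\theta$. It is *uniformly* at most $\varepsilon$ if this holds for all source coefficients.

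To interpret $U$, take the *known-anchor model*, in which $\mathbf w$ is given. After translating it to the origin, $m(y)=\int\phi(y-T\boldsymbol\delta)\,G(d\boldsymbol\delta)$, where $\phi$ is the standard normal density. Compare a pool anchored at the true $\boldsymbol\beta$ with one anchored at $\boldsymbol\beta-\boldsymbol\delta$. The target contributes the Bayes factor $m(Z)/m(T\boldsymbol\delta+Z)$, whose expected logarithm is $U(T\boldsymbol\delta)$. We call $U$ the *evidence*.

## 3 An absorption identity for every prior

**Proposition 2** (Bias is the gradient of evidence). *If $R$ is locally bounded, then $U$ is twice continuously differentiable, $\nabla^2U\preceq I$, and*

$$
\mathbb E_\theta\hat\theta-\theta=-\nabla U(\theta),\qquad R\ \ge\ \|\nabla U\|^2+\|I-\nabla^2U\|_F^2.\tag{4}
$$

*If negative transfer is at most $\varepsilon$, then $W=e^{-U/2}$ satisfies $\Delta W\le\varepsilon W/4$.*

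For a known anchor, a ridge prior and $S_0=n_0I$, we have $U(\theta)=\|\theta\|^2/\{2(1+n_0g_\delta)\}$, and (4) returns the absorption factor. The tension is thus not peculiar to the Gaussian. Under any prior, the evidence against a contrast is the bias accumulated along a path leading to it.

At $\varepsilon=0$ the last assertion is the converse to Stein's condition. Superharmonicity of $\sqrt m$ is sufficient for minimaxity, and superharmonicity of its geometric mean $\exp\mathbb E\log\sqrt{m(\theta+Z)}$ is necessary.

## 4 The evidence frontier

### 4.1 The bound

For $r\ge3$ and $s>0$ define

$$
b_0(s)=\frac{2(r-2)}s,\qquad b_\varepsilon(s)=\sqrt{\frac\varepsilon s}\,\frac{\mathsf K_{r/2}(\sqrt{\varepsilon s}/2)}{\mathsf K_{r/2-1}(\sqrt{\varepsilon s}/2)}\quad(\varepsilon>0),
$$

where $\mathsf K$ is the modified Bessel function of the second kind. Set

$$
\Phi_\varepsilon(t)=\frac12\int_0^t\min\{1,\,b_\varepsilon(u+r-3)\}\,du.\tag{5}
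$$

This reduces to (1) at $\varepsilon=0$. Appendix A.2 shows that

$$\Phi_\varepsilon(t)\le\Phi_0(t)+\sqrt{\varepsilon t}.\tag{6}$$

**Proposition 3** (Evidence bound). *Let $r\ge3$ and suppose negative transfer is at most $\varepsilon$. For any $\theta,\theta_0$, with $\bar\theta=\mathbb E_{\theta_0}\hat\theta$,*

$$
U(\theta)-U(\theta_0)\le\Phi_\varepsilon\big(\|\theta-\bar\theta\|^2\big)-\tfrac12\|\bar\theta-\theta_0\|^2.\tag{7}
$$

*In particular, for a known anchor and any symmetric $G$,*

$$U(T\boldsymbol\delta)\le\Phi_\varepsilon\big(\|X^{(0)}\boldsymbol\delta\|^2\big)\qquad\text{for every }\boldsymbol\delta.$$

The bound holds at each contrast separately. A sparse prior cannot exceed it at sparse contrasts, nor can a prior tailored to the one contrast being tested. The proof is a comparison argument for the nonlinear inequality (4).

### 4.2 A prior that attains it

Draw $(\lambda_1,\lambda_2)\in(0,1]^2$, put $\kappa=(\lambda_1+\lambda_2)/2$, and let

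$$
p(\lambda_1,\lambda_2)\propto\kappa^{-r/2}\prod_{i=1}^2\lambda_i^{r/2-2}e^{-\varepsilon/(4\lambda_i)},\qquad\boldsymbol\delta\mid\kappa\sim\mathcal N\big(0,(\kappa^{-1}-1)S_0^+\big),\tag{8}
$$

where $S_0^+$ is the pseudoinverse. This is a mixture of $g$-priors.

**Proposition 4** (Attainment). *Suppose $\varepsilon>0$ and $r\ge3$, or $\varepsilon=0$ and $r\ge5$. The prior (8) is proper. In the known-anchor model its negative transfer is at most $\varepsilon$, and for every $\boldsymbol\delta$,*

$$
U(T\boldsymbol\delta)\ \ge\ \Phi_\varepsilon\big(\|X^{(0)}\boldsymbol\delta\|^2\big)-\log\frac{(2r+\varepsilon)^2}{r-2}-4.
$$

In the omitted cases, $\varepsilon=0$ and $r\in\{3,4\}$, no proper prior qualifies. Indeed $e^{-U}$ is integrable by Jensen's inequality, whereas (7) bounds it below by a multiple of $\|\theta\|^{-2(r-2)}$ at infinity.

Table 1 evaluates both bounds at the dimensions of the severe contamination design of Polson and Zantedeschi, where $p=200$ and $\|\boldsymbol\delta\|^2=12$.

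| $n_0$ | $r$ | $t=12n_0$ | attained by (8), at least | upper bound |
|---|---|---|---|---|
| 50 | 50 | 600 | 106 | 117 |
| 100 | 100 | 1200 | 224 | 235 |
| 300 | 200 | 3600 | 536 | 548 |

*Table 1: Evidence in nats with known anchors, symmetric priors and no negative transfer. Entries are computed from the formulas and rounded outward.*

Their ridge prior, with $g_\delta=0.05$, supplies at most $\|\boldsymbol\delta\|^2/(2g_\delta)=120$ nats at any $n_0$, and its worst-case risk is infinite. At $n_0=300$ the prior (8) supplies more than four times as much with no negative transfer. On the other hand, their Proposition 7 values one additional coherent source at about 471 nats in this design. At $n_0=50$ a protected target can supply only a quarter of that.

## 5 How many sources is the target worth?

The consistency result of Polson and Zantedeschi (their Proposition 5) concerns adding one source to a pool. The posterior must also choose between disjoint pools, each internally coherent. The Occam factor favours the larger, and only the target can object.

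In this section $p\ge3$ and $K$ are fixed, and $S_k/n\to\Sigma_k\succ0$ for $k=0,\dots,K$. The priors on $\boldsymbol\gamma$, $\mathbf w$ and the $\mathbf v_k$ do not depend on $n$. The first has full support, and the others have bounded, continuous, positive densities. The contrast prior $G_n$ is arbitrary, subject to

$$G_n\big(\|\boldsymbol\delta\|\le n^{-1/2}\big)\ge n^{-C}\quad\text{for some $C$ and all large $n$}.\tag{9}$$

The informative set is $\mathcal A=\{k:\mathbf w^{(k)}=\boldsymbol\beta\}$, and $\hat\theta$ is the full model average.

**Proposition 5** (A majority of two). *Suppose $|\mathcal A|=a\ge1$, and $a+j$ other sources share the coefficient $\boldsymbol\beta-\boldsymbol\delta_\star$, where $d^2=\boldsymbol\delta_\star^\top\Sigma_0\boldsymbol\delta_\star>0$. Suppose negative transfer at these source coefficients is at most $\varepsilon_n$, with*

$$
\limsup_{n\to\infty}\frac{d\sqrt{n\varepsilon_n}}{\log n}<\frac{jp}2-(p-2).\tag{10}
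$$

*Then $\Pr(\mathcal A_\gamma\cap\mathcal A\ne\emptyset\mid\mathcal D)\to0$ in probability.*

Each extra coherent source earns $\frac p2\log n$ nats. By (6) the target can answer with at most $(p-2)\log n+d\sqrt{n\varepsilon_n}$, to first order. When the second term is negligible, the target is worth at most $2-4/p$ sources, so a majority of two defeats it in every dimension $p\ge3$.

**Proposition 6** (The price of consistent selection). *Let $K\ge4$ and $\varepsilon_n\ge0$. The following are equivalent.*

*(a) Some sequence $G_n$ satisfying (9) has negative transfer uniformly at most $\varepsilon_n$ for large $n$, and gives $\Pr(\mathcal A_\gamma=\mathcal A\mid\mathcal D)\to1$ in probability at every value of the coefficients.*

*(b) $n\varepsilon_n/(\log n)^2\to\infty$.*

*Under (b) one may take*

$$
\boldsymbol\delta\mid g\sim\mathcal N(0,gS_0^+),\qquad g\sim\text{Exponential with rate }\alpha_n=\tfrac14\min(\varepsilon_n,1).\tag{11}
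$$

The risk guarantee for (11) holds for every design and sample size. Only the consistency claim is asymptotic.

## 6 Does averaging protect the target?

The prior (11) makes negative transfer as small as desired, and with one known anchor (8) removes it. Under averaging it cannot be removed, even if consistent selection is given up.

**Proposition 7** (Averaging creates negative transfer). *Let $G$ be any proper symmetric prior.*

*(a) There are two known anchors for which the model average with equal prior weights has $R(\theta)>r$ at some $\theta$.*

*(b) In (2), let $K\ge1$, let $\boldsymbol\gamma$ be uniform, let $\mathbf w$ and the $\mathbf v_k$ be $\mathcal N(0,g_wI)$ with $g_w>0$, and let $S_1,\dots,S_K$ be nonsingular. Then the model average has $R(\theta)>r$ at some target and source coefficients.*

The mechanism appears midway between two distant anchors. Their pulls cancel there, so minimaxity requires $m$ itself, and not only $\sqrt m$, to be superharmonic at large scales. An integrable function cannot be. The proof makes this precise without assuming anything about the tails of $G$.

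## 7 Discussion

### 7.1 Recommendations

Choose the contrast prior from a stated tolerance for negative transfer. The prior (8) is nearly optimal for evidence when anchors are well determined, and (11) keeps its risk guarantee under averaging.

When two pools disagree, compare their source-only log odds with $\Phi_\varepsilon$ at their separation. If the odds are much larger, no symmetric contrast prior within the tolerance can be expected to reverse the choice. The inclusion probabilities then measure agreement among sources and should not be read as compatibility with the target.

### 7.2 What remains open

We assume Gaussian errors of known variance, use in-sample prediction loss, and take the worst case over all targets. Proposition 3 covers estimated anchors and model averages, but attainment is proved only for known anchors. We do not claim that the constant in (10) is sharp, although the order in Proposition 6 is.

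Section 5 keeps $p$ and the prior on $\boldsymbol\gamma$ fixed. An inclusion probability that shrinks with $n$ could offset the Occam factor and is not covered. Propositions 5 to 7 take anchor and contrast independent, which excludes truncations that couple their scales. We do not know whether Proposition 7 holds for asymmetric priors or unequal weights.

## A Proofs

**Lemma 8.** *Let $M(x)=\int e^{-\|x-u\|^2/2}\,\Pi(du)$ for a probability measure $\Pi$. Then $\log M(x)+\|x\|^2/2$ is convex, $\|\nabla\log M\|^2\le-2\log M$, and $\sqrt{-2\log M}$ is 1-Lipschitz.*

This is standard; compare Jiang and Zhang (2009). The first function is a log Laplace transform, so

$$0\ge\log M(x+\xi)\ge\log M(x)+\xi^\top\nabla\log M(x)-\|\xi\|^2/2.$$

Taking $\xi=\nabla\log M(x)$ gives the second claim, and the third follows.

### A.1 Proposition 2

Condition on $\mathcal S$. Put $\ell=\log m(\cdot\mid\mathcal S)$ and let $U_{\mathcal S}$ be the conditional version of $U$. By Lemma 8, $\ell$ grows at most quadratically and $\nabla\ell$ at most linearly. Hence $U_{\mathcal S}$ is smooth, and the convexity in the lemma gives $\nabla^2U_{\mathcal S}\preceq I$. Since $\hat\theta-\theta=Z+\nabla\ell(\theta+Z)$, differentiation of the Gaussian convolution gives

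$$
-\nabla U_{\mathcal S}=\mathbb E_Z(\hat\theta-\theta),\qquad I-\nabla^2U_{\mathcal S}=\mathbb E_Z\{(\hat\theta-\theta)Z^\top\}.
$$

The variables $1,Z_1,\dots,Z_r$ are orthonormal, so Bessel's inequality gives the conditional form of (4).

Both derivatives are therefore bounded in mean square over $\mathcal S$, locally uniformly in $\theta$. Their expectations are continuous by uniform integrability. By Fubini's theorem and $U_{\mathcal S}(0)=0$, they are the derivatives of $U$. Jensen's inequality now gives (4). The trace of the second identity also yields Stein's formula,

$$
R=r+\mathbb E\|\nabla\ell\|^2-2\Delta U=r+\mathbb E\Big\{\frac{2\Delta m}m-\frac{\|\nabla m\|^2}{m^2}\Big\}=r+4\,\mathbb E\frac{\Delta\sqrt m}{\sqrt m}.\tag{12}
$$

Finally, $4\Delta W/W=\|\nabla U\|^2-2\Delta U\le R-r$. □

### A.2 Proposition 3

*The function $b$.* Put $\nu=r-2$ and

$$J_\varepsilon(s)=\int_0^\infty\lambda^{\nu/2-1}e^{-\lambda s/4-\varepsilon/(4\lambda)}\,d\lambda.$$

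Normalized, the integrand is a generalized inverse Gaussian density, or a gamma density if $\varepsilon=0$. Its mean is $b=b_\varepsilon(s)$. Writing $v$ for its variance, we have $(\log J_\varepsilon)'=-b/4$ and $b'=-v/4<0$. Two integrations by parts give

$$
sb=2\nu+\varepsilon\,\mathbb E\lambda^{-1},\qquad s(b^2+v)=2rb+\varepsilon.\tag{13}
$$

As $\mathbb E\lambda^{-1}\ge1/b$, the first identity gives $sb\ge2\nu$ and $sb^2\ge2\nu b+\varepsilon$. The second then gives

$$v\le4b/s\le2b^2/\nu.\tag{14}$$

The recurrence $\mathsf K_{k+1}(z)=\mathsf K_{k-1}(z)+(2k/z)\mathsf K_k(z)$, with $\mathsf K_{k-1}\le\mathsf K_k$ for $k\ge1/2$, supplies the upper bound in

$$\sqrt{\varepsilon/s}\le b\le2\nu/s+\sqrt{\varepsilon/s}.\tag{15}$$

This proves (6). It also shows that, for $\varepsilon>0$, both $\Phi_\varepsilon(s)$ and $-2\log J_\varepsilon(s)$ are asymptotic to $\sqrt{\varepsilon s}$ as $s\to\infty$. By (13), $\Delta\{J_\varepsilon(\|x\|^2)\}=\varepsilon J_\varepsilon(\|x\|^2)/4$ for $x\ne0$.

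*Recentring.* By (4), $\bar\theta=\theta_0-\nabla U(\theta_0)$. Define

$$\tilde U(x)=U(\bar\theta+x)-U(\theta_0)+\tfrac12\|\bar\theta-\theta_0\|^2.$$

Taylor's theorem at $\theta_0$ and $\nabla^2U\preceq I$ give $\tilde U(x)\le\|x\|^2/2$. We must show $\tilde U(x)\le\Phi_\varepsilon(\|x\|^2)$.

*Growth.* Fix $\varepsilon<\varepsilon_1<\varepsilon_2$. Choose $c>0$ so that $D(x)=e^{-\tilde U(x)/2}-cJ_{\varepsilon_1}(\|x\|^2)$ is nonnegative on the unit sphere. Outside the sphere $\Delta D\le\varepsilon_1D/4$, and $\liminf D\ge0$ at infinity. A negative minimum would have $\Delta D<0$, which is impossible. So $D\ge0$ there, and $\tilde U(x)\le(\sqrt{\varepsilon_1}+o(1))\|x\|$. With $V(x)=\Phi_{\varepsilon_2}(\|x\|^2)$, it follows that $\tilde U-V\to-\infty$ at infinity.

*Comparison.* Suppose $\tilde U-V$ has a positive maximum at $x$. Put $t=\|x\|^2$ and $s=t+r-3$, and evaluate $b,v$ at $(s,\varepsilon_2)$. If $b\ge1$, monotonicity of $b$ gives $V(x)=t/2\ge\tilde U(x)$. Hence $b<1$, $V$ is smooth near $x$, and

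$$
\nabla\tilde U=\nabla V=bx,\qquad I-\nabla^2\tilde U\succeq I-\nabla^2V=(1-b)I+\tfrac v2xx^\top\succeq0.
$$

The Frobenius norm is monotone on positive semidefinite matrices. With $u=vt/2$, equations (4), (13) and (14) give

$$
\begin{aligned}
r+\varepsilon&\ge b^2t+(r-1)(1-b)^2+(1-b+u)^2\\
&=r+\varepsilon_2+2b^2-(r-3)v+(u-b)^2\\
&\ge r+\varepsilon_2+2b^2/(r-2),
\end{aligned}
$$

a contradiction. Thus $\tilde U\le V$. Letting $\varepsilon_2\downarrow\varepsilon$ proves (7), by dominated convergence. For a known anchor and symmetric $G$, take $\theta_0=0$, where $\bar\theta=0$. □

### A.3 Proposition 4

The density in (8) is integrable when $\varepsilon>0$. When $\varepsilon=0$ it is homogeneous of degree $r/2-4$ in two variables and is integrable for $r>4$.

Let $h(s)$ be the integral $J(s)=J_\varepsilon(s)$ restricted to $\lambda\le1$. Since $y\mid\kappa\sim\mathcal N(0,I/\kappa)$, the marginal is $m(y)\propto h(\|y\|^2)^2$. Integrating the derivative of $\lambda^{r/2}e^{-\lambda s/4-\varepsilon/(4\lambda)}$ over $(0,1]$ gives

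$$\Delta\{h(\|y\|^2)\}=\tfrac\varepsilon4h(\|y\|^2)-e^{-(\|y\|^2+\varepsilon)/4}.$$

So $R\le r+\varepsilon$ by (12).

Put $H(s)=-2\log\{h(s)/h(0)\}$ and $\Psi(s)=\frac12\int_0^s\min(1,b)$. We have $2H'=\mathbb E(\lambda\mid\lambda\le1)\le\min(1,b)$. Hence $H(s)\le s/2$ and $\Psi-H$ is nondecreasing. Let $s_*$ solve $b(s_*)=1$. For $s\ge s_*$ we have $\Psi(s)=s_*/2+2\log\{J(s_*)/J(s)\}$. Since $h\le J$, it follows that for all $s$

$$\Psi(s)-H(s)\le L:=2\log\{e^{s_*/4}J(s_*)/h(0)\}.$$

The point $s_*$ minimizes $e^{s/4}J(s)$. Evaluate that function at $s=2\nu+\varepsilon$, and use $\lambda+1/\lambda\ge2$ and Stirling's bound. With $k=\nu/2\ge1/2$,

$$e^{s_*/4}J(s_*)\le e^{-\varepsilon/4}\,\Gamma(k)(e/k)^k\le e^{-\varepsilon/4}e^{1/6}\sqrt{4\pi/\nu}.$$

The substitution $\lambda=1/(1+u)$ and the inequality $1+u\le e^u$ give

$$h(0)=e^{-\varepsilon/4}\int_0^\infty(1+u)^{-r/2}e^{-\varepsilon u/4}\,du\ge\frac{4e^{-\varepsilon/4}}{2r+\varepsilon}.$$

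Therefore $L\le\log\{(2r+\varepsilon)^2/\nu\}+0.1$.

By (14), $\Psi''\ge-1/(2s)$ away from $s_*$, so $\Psi(s)+\frac12s\log s$ is convex. Let $t=\|\theta\|^2$ and $Q=\|\theta+Z\|^2$, with mean $\bar Q=t+r$ and variance $4t+2r\le4\bar Q$. Jensen's inequality and $\log x\le x-1$ give

$$
\mathbb E\Psi(Q)\ge\Psi(\bar Q)-\tfrac12\mathbb E\{Q\log(Q/\bar Q)\}\ge\Psi(\bar Q)-\frac{\operatorname{Var}Q}{2\bar Q}\ge\Psi(t+r)-2.
$$

Since $s_*\ge2\nu>r-3$, we have $\Psi(t+r)\ge\Psi(t+r-3)=\Phi_\varepsilon(t)+(r-3)/2$. Consequently

$$U(\theta)=\mathbb EH(Q)-\mathbb EH(\|Z\|^2)\ge\Psi(t+r)-2-L-r/2\ge\Phi_\varepsilon(t)-L-7/2.\qquad\square$$

### A.4 Propositions 5 and 6

Take $T=S_0^{1/2}$. Stack the statistics $S_k^{-1/2}X^{(k)\top}y^{(k)}$, $k=0,\dots,K$, into $x\sim\mathcal N(\mu,I)$. Let $M_\gamma$ be the function in Lemma 8 for the prior on $\mu$ given $\boldsymbol\gamma$, and let $M=\sum_\gamma p(\boldsymbol\gamma)M_\gamma$. The posterior probability of $\boldsymbol\gamma$ is $p(\boldsymbol\gamma)M_\gamma(x)/M(x)$.

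We use two observations.

First, by the Lipschitz bound in Lemma 8, an upper or lower bound of size $O(\log n)$ on $\log M(\mu)$ transfers to $\log M(x)$ with error $O_P(\sqrt{\log n})$. Such a bound also transfers in either direction between $\log M(\mu)$ and $\mathbb E\log M(x)$, with error $O(\sqrt{\log n})$. The same holds for each $M_\gamma$.

Second, put $\rho_n=n^{-1/2}\log n$. Parameter values at which some study's coefficient is farther than $\rho_n$ from the truth contribute at most $e^{-c(\log n)^2}$ to $M_\gamma(\mu)$.

Define

$$
q_n=\sup_{\|z\|\le2\rho_n}G_n\big(\|\boldsymbol\delta-z\|\le n^{-1/2}\big),\qquad\Lambda_n=\log q_n-(K-a+1)\tfrac p2\log n.
$$

By (9), $\Lambda_n=O(\log n)$. Covering by $O((\log n)^p)$ small balls gives $G_n(\|\boldsymbol\delta\|\le2\rho_n)\le q_nn^{o(1)}$.

*Proof of Proposition 5.* Suppose $\emptyset\ne\mathcal A_\gamma\subseteq\mathcal A$. The second observation confines $\mathbf w$ and $K-|\mathcal A_\gamma|$ nuisance vectors to balls of radius $\rho_n$, and forces $\|\boldsymbol\delta\|\le2\rho_n$. Thus

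$$\log M_\gamma(\mu)\le\Lambda_n-(a-|\mathcal A_\gamma|)\tfrac p2\log n+o(\log n).\tag{16}$$

If the pool contains both informative and noninformative sources, no anchor is within $\rho_n$ of all of them, and $M_\gamma(\mu)\le e^{-c(\log n)^2}$.

Choose $z_n$ attaining at least half of $q_n$. Leave the sources unchanged and move the target to $\boldsymbol\beta'=\boldsymbol\beta-\boldsymbol\delta_\star+z_n$, with corresponding $\theta'$ and $\mu'$. Consider the pool of the $a+j$ misleading sources. Restrict $\mathbf w$, $\boldsymbol\delta$ and the nuisance vectors to within $n^{-1/2}$ of $\boldsymbol\beta-\boldsymbol\delta_\star$, $z_n$ and their true values, respectively. The integrand is bounded below there, so

$$\log M(\mu')\ge\Lambda_n+\tfrac{jp}2\log n-O(1).$$

Now $m(y\mid\mathcal S)$ equals $M(x)$ times a function of $\mathcal S$ alone. Hence

$$\mathbb E_{\mu'}\log M(x)-\mathbb E_\mu\log M(x)=U(\theta)-U(\theta').$$

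The bias at $\theta'$ has norm at most $\sqrt{p+\varepsilon_n}=O(1)$, and $\|\theta-\theta'\|^2=nd^2(1+o(1))$. Applying (7) at $\theta_0=\theta'$, then (6) and the first observation, we obtain under the true parameters

$$
\log M(x)\ge\Lambda_n+\Big\{\frac{jp}2-(p-2)\Big\}\log n-d\sqrt{n\varepsilon_n}-o_P(\log n).
$$

By (10) and (16), every pool that meets $\mathcal A$ has vanishing posterior probability. □

*Proof of Proposition 6.* If (b) fails, then $n\varepsilon_n/(\log n)^2$ is bounded along a subsequence. Take $a=1$, $j=2$ and $d$ small enough for (10) to hold along it. Proposition 5, applied to that subsequence, contradicts (a).

Assume (b) and use (11). Let $\phi_u$ be the $\mathcal N(0,uI)$ density and $f=\int_0^\infty\phi_{1+g}\,\alpha_ne^{-\alpha_ng}\,dg$. The heat equation and an integration by parts give

$$\Delta f=2\alpha_n(f-\phi_1)\le2\alpha_nf.$$

Because $\boldsymbol\delta$ is independent of the anchor and sources, $m(\cdot\mid\mathcal S)$ is a mixture of translates of $f$. So $\Delta m\le2\alpha_nm$, and (12) gives $R\le r+4\alpha_n\le r+\varepsilon_n$.

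For consistency, note that $\|\boldsymbol\delta\|^2\le Cg\chi^2_p/n$. Considering the event $g\le1$ gives

$$G_n(\|\boldsymbol\delta\|\le n^{-1/2})\ge c\alpha_n\ge1/n$$

for large $n$, which is (9). This probability equals $q_n$, since a centred normal law gives the most mass to the centred ball. If $g\chi_p^2>cn$, then $g>\sqrt{cn/\alpha_n}$ or $\chi^2_p>\sqrt{cn\alpha_n}$. So for fixed $\eta>0$,

$$G_n(\|\boldsymbol\delta\|>\eta)=O\big(e^{-c'\sqrt{n\alpha_n}}\big),$$

which by (b) is smaller than every power of $n$. By the second observation, so is $M_\gamma(\mu)$ for any pool containing a noninformative source.

If $\mathcal A=\emptyset$, the empty pool has $M_\gamma(\mu)\ge cn^{-(K+1)p/2}$ and dominates. If $a=|\mathcal A|\ge1$, restricting to balls of radius $n^{-1/2}$ shows that the true pool has $\log M_\gamma(\mu)\ge\Lambda_n-O(1)$. Its nonempty proper subsets lose by (16). Under the empty pool $\boldsymbol\beta$ has a bounded prior density, so

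$$\log M_\gamma(\mu)\le-(K+1)\tfrac p2\log n+o(\log n)\le\Lambda_n-(\tfrac p2-1)\log n+o(\log n).$$

As $p\ge3$, the first observation completes the proof. □

### A.5 Proposition 7

Suppose, for a contradiction, that $R\le r$ at all coefficients in (b), or for all pairs of anchors in (a).

*Step 1: reduction of (b) to one source.* Put $u_k=X^{(k)\top}y^{(k)}$, and let $u_P,S_P$ denote sums over a pool $P$. Relative to the empty pool, the source-only weight of $P$ is a constant times

$$
\exp\Big\{\tfrac12u_P^\top(S_P+g_w^{-1}I)^{-1}u_P-\tfrac12\sum_{k\in P}u_k^\top(S_k+g_w^{-1}I)^{-1}u_k\Big\},
$$

and it equals one for singletons. Hold the noise fixed and send $\mathbf w^{(K)}$ to infinity along a ray on which $T(S_K+g_w^{-1}I)^{-1}u_K$ diverges. Pools strictly containing $\{K\}$ have weights tending to zero, because the quadratic form in $u_K$ is negative definite. Their predictive densities and gradients are bounded. For the pool $\{K\}$, the predictive density and its gradient at $y$ tend to zero. So $\hat\theta$ converges to the estimator based on $K-1$ sources, whose risk is at most $r$ by Fatou's lemma. Repeating, we may take $K=1$.

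In both parts the predictive density is now proportional to

$$F_c(y)=m_0(y)+m_1(y-c-\zeta),$$

with $c\in\mathbb R^r$ arbitrary. Here $m_i$ is the density of $T\boldsymbol\delta+\mathcal N(0,\Omega_i)$. In (a), $\zeta=0$ and $\Omega_0=\Omega_1=I$. In (b), $\zeta$ is a nondegenerate centred Gaussian vector determined by the source noise, and

$$\Omega_0=I+g_wTT^\top\ \succ\ \Omega_1=I+T(S_1+g_w^{-1}I)^{-1}T^\top.$$

By Proposition 2, each $W_c(\theta)=\exp\{\frac12\mathbb E\log F_c(\theta+Z)\}$ is superharmonic.

*Step 2: noise is negligible at large scales.* Take $c=0$ and put $\mathcal E(\theta)=\mathbb E\|\nabla\log F_0(\theta+Z)\|^2$. By Jensen's inequality and (12), $\|\nabla U\|^2\le\mathcal E\le2\Delta U$. For a smooth compactly supported $\chi$, integration by parts and Cauchy–Schwarz give $\int\chi^2\mathcal E\le16\int\|\nabla\chi\|^2$. Rescaling $\chi$ shows that $\mathcal E(\rho\,\cdot)\to0$ in $L^1_{\rm loc}$ as $\rho\to\infty$. Define

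$$
\psi(\theta)=\mathbb E\Big|\log\frac{m_0(\theta+Z)}{m_0(\theta)}\Big|+\mathbb E\Big|\log\frac{m_1(\theta+Z-\zeta)}{m_0(\theta)}\Big|.
$$

We claim that $\mathcal E(\theta_i)\to0$ implies $\psi(\theta_i)\to0$. It will follow that $\psi(\rho\,\cdot)\to0$ locally in measure.

It suffices to prove the claim along a subsequence of any given sequence. Put

$$f_i=\frac{m_0(\theta_i+\cdot)}{m_0(\theta_i)},\qquad h_i=\frac{m_1(\theta_i+\cdot)}{m_0(\theta_i)},\qquad L_i(y)=\log\{f_i(y)+h_i(y-\zeta)\}.$$

Along a subsequence, $\nabla L_i\to0$ in $L^2(\phi)$ for almost every $\zeta$. By the Gaussian Poincaré inequality, $L_i$ minus its mean tends to zero in $L^2(\phi)$. Since $L_i+\|y\|^2/2$ is convex, the convergence is also locally uniform. Hence $L_i-L_i(0)\to0$ in both senses. In case (a) this is the claim.

In case (b), $\Omega_0\succ\Omega_1$ gives $h_i(y)\le Ce^{C\|y\|^2}$ by comparison of the two Gaussian kernels. Fixing one good $\zeta$, we see that $L_i(0)$ is bounded. So $f_i$ is locally bounded and $(\log f_i)_+$ is bounded in $L^2(\phi)$.

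The functions $e^{\|y\|^2/2}f_i$ and $e^{\|y\|^2/2}h_i$ are convex. Along a further subsequence, therefore, $f_i\to f$ and $h_i\to h$ locally uniformly, and

$$f(y)+h(y-\zeta)=1+h(-\zeta)$$

for almost every $\zeta$, hence for all $\zeta$. The increments of $h$ are thus translation invariant, so $h$ is affine. Being nonnegative it is constant, and then $f\equiv1$.

Let $\varphi$ be the $\mathcal N(0,\Omega_0-\Omega_1)$ density, so that $f_i=h_i*\varphi$. Local boundedness of $f_i$ bounds the exponential moments of the probability densities $h_i\varphi$. They are therefore tight, which forces $h\equiv1$.

So $\log f_i$ and $\log h_i$ tend to zero locally uniformly. The convexity in Lemma 8 then bounds both below by $-C(1+\|y\|^2)$. With the upper bounds above, this gives uniform integrability and proves the claim.

*Step 3: a scaling limit.* We use the following compactness theorem (Hörmander, 1990, Theorem 4.1.9). A sequence of nonnegative superharmonic functions on $\mathbb R^r$ either tends to infinity locally uniformly, or has a subsequence $V_i$ converging in $L^1_{\rm loc}$ to a superharmonic $V$. In the second case $\min_BV\le\liminf\min_BV_i$ for every compact $B$.

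By Jensen's inequality and propriety, $W_0^2$ is integrable. So $\omega(\rho)=\min_{\|\theta\|\le\rho}W_0(\theta)^2$ is $O(\rho^{-r})$. There must then be $\rho_i\to\infty$ with $\omega(4\rho_i)\le4^{-(r-1/2)}\omega(\rho_i)$, since otherwise iteration would contradict that rate.

The functions $V_i=W_0(\rho_i\,\cdot)/\sqrt{\omega(\rho_i)}$ are even and superharmonic, with minimum one on the closed unit ball. A subsequence converges to an even superharmonic $V$ with

$$V\ge1\ \text{ on }\|\theta\|<1,\qquad\min_{\|\theta\|\le4}V^2\le4^{-(r-1/2)}.\tag{17}$$

By the minimum principle, $V>0$ everywhere. For every $c$,

$$\big|\log W_c(\theta)^2-\log\{m_0(\theta)+m_0(\theta-c)\}\big|\le\psi(\theta)+\psi(\theta-c).$$

Step 2, applied to this inequality at $\rho_ic$ and at $0$, shows that $W_{\rho_ic}(\rho_i\,\cdot)/\sqrt{\omega(\rho_i)}$ converges locally in measure to

$$H_c(\theta)=\Big\{\frac{V(\theta)^2+V(\theta-c)^2}2\Big\}^{1/2}.$$

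By compactness again, $H_c$ agrees almost everywhere with a superharmonic function.

*Step 4: the midpoint.* Let $q=r-3/4$, so that $\|\theta\|^{-q}$ has positive Laplacian away from the origin. Fix $\tau\in(0,1)$. We claim that $V^2\ge(\tau/\|\theta\|)^q$ on $\|\theta\|\ge\tau$.

The difference is lower semicontinuous, nonnegative on the boundary, and has nonnegative lower limit at infinity. If the claim fails, it attains a negative minimum $-\eta$ at some $z$ with $\|z\|>\tau$. Put $P(\theta)=(\tau/\|\theta\|)^q-\eta$. Then $V^2\ge P$ near $z$, with equality at $z$. Since $V$ is even, for small $\xi$

$$
H_{2z}(z+\xi)^2=\frac{V(z+\xi)^2+V(z-\xi)^2}2\ge V(z)^2+\tfrac12\xi^\top\nabla^2P(z)\,\xi+O(\|\xi\|^4).
$$

As $\Delta P(z)>0$ and $0<V(z)<\infty$, the averages of $H_{2z}$ over small balls about $z$ strictly exceed $V(z)$.

On the other hand, lower semicontinuity and the mean value inequality make $z$ a Lebesgue point of $V$. Since

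$$|H_{2z}(z+\xi)-V(z)|\le|V(z+\xi)-V(z)|+|V(z-\xi)-V(z)|,$$

those averages tend to $V(z)$ as the radius shrinks. Ball averages of a superharmonic function are nonincreasing in the radius, so none exceeds $V(z)$. This contradiction proves the claim.

Letting $\tau\uparrow1$ gives $\min_{\|\theta\|\le4}V^2\ge4^{-q}>4^{-(r-1/2)}$, contradicting (17). □
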